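\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A Short Convergence Proof for a Frank-Wolfe Method]{A Short Convergence Proof for a Frank-Wolfe Method\\ for Strongly Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the convergence theorem for the projection-free method of Rahimi Baghbadorani, Mohajerin Esfahani and Grammatico. It consists of a one-line rescaling lemma, one induction and one averaging step, and it never refers to the solution of the variational inequality. It also allows inexact oracle calls, and it lowers the prefactor from $\gamma^2$ to $2\gamma-1$, where $\gamma$ is the condition number. The theorem as printed needs a correction, because its algorithm and its proof use different weights. We prove the stated iteration count for the weights used in the proof. For the weights listed in the algorithm, we disprove that count and establish the exact linear rate.
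\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
This note concerns the variational inequality problem (VIP)
\begin{equation}\label{eq:vip}
\text{find}\quad x^*\in\V\quad\text{such that}\quad \ip{g(x^*)}{x-x^*}\ge 0,\quad\forall x\in\V,
\end{equation}
for an $L$-Lipschitz, $\mu$-strongly monotone operator $g$ on a compact convex set $\V$. Put $\gamma=L/\mu$. The FW-VIP algorithm of Rahimi Baghbadorani, Mohajerin Esfahani and Grammatico \cite{RMG} solves \eqref{eq:vip} by calling a Frank-Wolfe (FW) minimax oracle twice per iteration. Their main result \cite[Theorem~3.2]{RMG} asserts that the gap function $f$, recalled in \eqref{eq:gap}, is at most $\varepsilon$ at the output after
\begin{equation}\label{eq:claim}
T\ge(\gamma+1)\log\bigl(\gamma^2f(y_0)/\varepsilon\bigr)
\end{equation}
iterations. Here $y_0$ is the starting point, which is written $x_0$ in that theorem. The following analyses are the closest to ours.

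\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item \textbf{Estimate functions \cite{NS,Sto}:} Nesterov and Scrimali prove \eqref{eq:claim} for the method with exact projections on which FW-VIP is modeled. They show that $f$ is strongly convex and vanishes at $x^*$, and they bound $f$ at the output through the maximum $\Delta_k$ of a quadratic model. They then derive a recursion for $\Delta_k$, estimate $\Delta_0$ in terms of $x^*$, and convert that estimate back to $f(y_0)$. Stonyakin follows this plan for an adaptive variant. It is the simplest earlier proof that we know.

\item \textbf{Minimax oracles \cite{RMG,GJL}:} In \cite{RMG}, each projection becomes a saddle point problem, which is passed to the FW method of \cite{GJL}. The analysis adds to (i) a splitting of the maximum into two maxima. This splitting halves the admissible weights. Both saddle point problems are treated as exactly solved.

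\item \textbf{Other iterations \cite{CST,Hough,Harks}:} Cohen, Sidford and Tian give short analyses of mirror prox and of dual extrapolation. Hough and Harks study the single-loop FW iteration for VIPs. These works concern different algorithms.
\end{enumerate}

The statement in \cite{RMG} has to be corrected before it can be proved. Let $\theta$ be the ratio of each new weight to the sum of the earlier ones. The listing \cite[Algorithm~2]{RMG} has $\theta=1/(2\gamma)$, the largest value that \cite[Proposition~3.1]{RMG} permits. The proof of the theorem, however, computes with $\theta=1/\gamma$. For $\theta=1/(2\gamma)$, the count \eqref{eq:claim} is false even with exact oracles (Section~\ref{sec:examples}). We therefore treat both values at once.

\textbf{Contribution.} For every $\theta\in[1/(2\gamma),1/\gamma]$, we prove that the gap after $T$ exact iterations is at most $(2\gamma-1)f(y_0)(1+\theta)^{-T}$. For $\theta=1/\gamma$ this gives \eqref{eq:claim} with a better constant. For $\theta=1/(2\gamma)$ it gives \eqref{eq:claim} with $2\gamma+1$ in place of $\gamma+1$. In both cases the factor $(1+\theta)^{-T}$ is optimal.

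The simplification comes from one observation. The initial gap and the oracle's guarantee both bound a linear function by a quadratic plus a constant, and on a convex set any such bound can be rescaled. This replaces the structural theorem on $f$, the detour through $x^*$, and the splitting of the maximum. It also accounts for the oracle's error. The quadratic model, the cancellation in the inductive step and the final averaging are due to \cite{NS}; we prove what we use of them.

\textbf{Roadmap.} Section~\ref{sec:prelim} fixes the setting and proves the rescaling lemma. Section~\ref{sec:main} proves the theorem. Section~\ref{sec:examples} shows that the corrections are necessary, and Section~\ref{sec:discussion} discusses the scope of the argument.

\textbf{Notation.} We work in a Euclidean space with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$, and $\mathrm{proj}_{\V}$ is the nearest-point map of $\V$. Logarithms are natural. A quotient $B/0$ means $0$ if $B=0$ and $+\infty$ if $B>0$.

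\section{Assumptions and Technical Preliminaries}\label{sec:prelim}
Our hypotheses are those of \cite{RMG}.

\begin{assumption}[Problem data]\label{ass}
The set $\V$ is nonempty, compact and convex. There are constants $0<\mu\le L$ such that, for all $x,y\in\V$,
\[
\|g(x)-g(y)\|\le L\|x-y\|\qquad\text{and}\qquad\ip{g(x)-g(y)}{x-y}\ge\mu\|x-y\|^2 .
\]
\end{assumption}

Following \cite{NS}, define the concave quadratics $\psi_y$ and the gap function $f$ by
\begin{equation}\label{eq:gap}
\psi_y(x):=\ip{g(y)}{y-x}-\frac{\mu}{2}\|x-y\|^2,\qquad f(y):=\sup_{x\in\V}\bigl\{-\psi_x(y)\bigr\}.
\end{equation}
Taking $x=y$ shows that $f\ge0$ on $\V$. In this notation, strong monotonicity reads
\begin{equation}\label{eq:mono}
-\psi_x(y)\le\psi_y(x),\qquad\forall x,y\in\V .
\end{equation}

The minimax oracle is applied to convex-concave problems of the form
\begin{equation}\label{eq:minimax}
\min_{u\in\V}\max_{x\in\V}F(u,x),\qquad F(u,x)=m\ip{z-u}{x-u}-c\|x-u\|^2,\qquad m>c>0 .
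\end{equation}
As in \cite{GJL,RMG}, it has \emph{precision} $\delta\ge0$ if it finds a pair $(u,v)\in\V\times\V$ with primal-dual error $\max_{x\in\V}F(u,x)-\min_{w\in\V}F(w,v)\le\delta$. Since $F(v,v)=0$, its answer $u$ satisfies
\begin{equation}\label{eq:oracle}
F(u,x)\le\delta,\qquad\forall x\in\V .
\end{equation}
An exact minimizer in \eqref{eq:minimax} satisfies \eqref{eq:oracle} with $\delta=0$, because the competitor $\mathrm{proj}_{\V}(z)$ does. We use no property of the oracle other than \eqref{eq:oracle}.

Our only lemma is the segment argument familiar from Minty's lemma \cite{Minty}. An equivalent monotonicity property appears in the analysis of proximal gradient methods \cite{KNS}.

\begin{lemma}[Rescaling]\label{lem}
Let $u\in\V$ and $A,B\ge0$, and let $p$ be a vector with $\ip{p}{x-u}\le A\|x-u\|^2+B$ for all $x\in\V$. Then, for every $s\in[0,1]$,
\[
\ip{p}{x-u}\le sA\|x-u\|^2+B/s,\qquad\forall x\in\V .
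\]
\end{lemma}
\begin{proof}
Apply the hypothesis at $u+s(x-u)\in\V$ and divide by $s$. For $s=0$, take the limit.
\end{proof}

\section{The Frank-Wolfe Algorithm and Its Convergence Analysis}\label{sec:main}
Given points $y_i\in\V$ and weights $\lambda_i>0$, write
\[
S_k:=\sum_{i=0}^k\lambda_i,\qquad \tilde y_k:=\frac1{S_k}\sum_{i=0}^k\lambda_iy_i,\qquad\Psi_k:=\sum_{i=0}^k\lambda_i\psi_{y_i}.
\]
Algorithm~\ref{alg} is \cite[Algorithm~2]{RMG}, with the weight ratio and the precision left as parameters.

\begin{algorithm}[H]
\caption{FW-VIP with weight ratio $\theta$ and oracle precision $\delta$}\label{alg}
\begin{algorithmic}[1]
\STATE Given $y_0\in\V$, $\lambda_0=1$, $\theta\in[1/(2\gamma),1/\gamma]$ and $\delta\ge0$.
\FOR{$k=0,\dots,T-1$}
\STATE $x_k\leftarrow$ oracle answer for $\min\limits_{u\in\V}\max\limits_{x\in\V}\bigl\{\ip{\nabla\Psi_k(u)}{x-u}-\frac{\mu}{4}S_k\|x-u\|^2\bigr\}$
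\STATE $y_{k+1}\leftarrow$ oracle answer for $\min\limits_{u\in\V}\max\limits_{x\in\V}\bigl\{\ip{-g(x_k)-L(u-x_k)}{x-u}-\frac{\mu}{4}\|x-u\|^2\bigr\}$
\STATE $\lambda_{k+1}\leftarrow\theta S_k$
\ENDFOR
\STATE \textbf{output:} $\tilde y_T$.
\end{algorithmic}
\end{algorithm}

The two subproblems have the form \eqref{eq:minimax}, with $m=\mu S_k$ and $m=L$ respectively. By \eqref{eq:oracle}, for all $x\in\V$,
\begin{align}
\ip{\nabla\Psi_k(x_k)}{x-x_k}&\le\tfrac{\mu}{4}S_k\|x-x_k\|^2+\delta,\label{eq:Ox}\\
\ip{g(x_k)+L(y_{k+1}-x_k)}{y_{k+1}-x}&\le\tfrac{\mu}{4}\|y_{k+1}-x\|^2+\delta.\label{eq:Oy}
\end{align}
Set $t:=2(1-\gamma\theta)\in[0,1]$. Thus $t=1$ for $\theta=1/(2\gamma)$, and $t=0$ for $\theta=1/\gamma$.

\begin{proposition}[Upper bound of $\Psi_k$]\label{prop}
For $0\le k\le T$ and all $x\in\V$,
\[
\Psi_k(x)\le(2\gamma-1)f(y_0)+k\delta/t+S_k\delta .
\]
\end{proposition}
\begin{proof}
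We argue by induction on $k$. Lipschitz continuity and the definition of $f$ give, for all $x\in\V$,
\[
\ip{g(y_0)}{y_0-x}\le\ip{g(x)}{y_0-x}+L\|x-y_0\|^2\le(2\gamma-1)\tfrac{\mu}{2}\|x-y_0\|^2+f(y_0).
\]
Lemma~\ref{lem} with $s=1/(2\gamma-1)$ turns this into $\psi_{y_0}(x)\le(2\gamma-1)f(y_0)$, which settles $k=0$.

For the inductive step, expand the quadratic $\Psi_k$, whose Hessian is $-\mu S_kI$, around $x_k$. Bound the linear term by Lemma~\ref{lem}, applied to \eqref{eq:Ox} with $s=t$. Since $(2-t)\mu S_k/4=\lambda_{k+1}L/2$, we get
\begin{equation}\label{eq:old}
\Psi_k(x)\le\Psi_k(x_k)-\lambda_{k+1}\tfrac{L}{2}\|x-x_k\|^2+\delta/t .
\end{equation}
With $a=y_{k+1}-x_k$ and $b=y_{k+1}-x$, inequality \eqref{eq:Oy} and Lipschitz continuity give
\begin{equation}\label{eq:new}
\psi_{y_{k+1}}(x)-\delta\le\ip{g(y_{k+1})-g(x_k)-La}{b}\le L\bigl(\|a\|\|b\|-\ip{a}{b}\bigr)\le\tfrac{L}{2}\|a-b\|^2 .
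\end{equation}
Add $\lambda_{k+1}$ times \eqref{eq:new} to \eqref{eq:old}. As $a-b=x-x_k$, the squares cancel, leaving
\[
\Psi_{k+1}(x)\le\Psi_k(x_k)+\delta/t+\lambda_{k+1}\delta .
\]
The induction hypothesis at the point $x_k$ completes the step.
\end{proof}

\begin{theorem}[Convergence of FW-VIP]\label{thm}
Under Assumption~\ref{ass}, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
f(\tilde y_T)\le\frac{(2\gamma-1)f(y_0)+T\delta/t}{(1+\theta)^T}+\delta .
\end{equation}
In particular, with exact oracles, $f(\tilde y_T)\le\varepsilon$ whenever
\begin{equation}\label{eq:count}
T\ge(1/\theta+1)\log\bigl(\gamma^2f(y_0)/\varepsilon\bigr).
\end{equation}
\end{theorem}

\begin{remark}[The two weight rules]
For $\theta=1/\gamma$, condition \eqref{eq:count} is exactly \eqref{eq:claim}. For $\theta=1/(2\gamma)$, its leading factor is $2\gamma+1$. In either case the distance to the solution is controlled as well, since the choice $x=x^*$ in \eqref{eq:gap} gives $\frac{\mu}{2}\|\tilde y_T-x^*\|^2\le f(\tilde y_T)$.
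\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm}]
For each $x\in\V$, convexity of $-\psi_x$ and \eqref{eq:mono} give
\[
-\psi_x(\tilde y_T)\le-\frac1{S_T}\sum_{i=0}^T\lambda_i\psi_x(y_i)\le\frac{\Psi_T(x)}{S_T}.
\]
Since $S_T=(1+\theta)^T$, Proposition~\ref{prop} yields \eqref{eq:main}. The last assertion follows from $2\gamma-1\le\gamma^2$ and $\log(1+\theta)\ge\theta/(1+\theta)$.
\end{proof}

This finishes the proof. We close the section with a supplement that has no counterpart in \cite{NS,RMG}. The bound \eqref{eq:main} is void when $\theta=1/\gamma$ and $\delta>0$. Keeping two terms that were dropped in \eqref{eq:new} covers this case too, with no additional iterations.

\begin{proposition}[Finite precision for every weight ratio]\label{prop:precision}
The bound \eqref{eq:main} also holds with $9\gamma/2$ in place of $1/t$. Moreover, \eqref{eq:count} implies $f(\tilde y_T)\le\varepsilon$ for every precision $\delta\le\varepsilon/(500\gamma^2)$.
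\end{proposition}
\begin{proof}
The first inequality in \eqref{eq:new} drops $-\frac{\mu}{4}\|b\|^2$, and the last drops $-\frac{L}{2}(\|a\|-\|b\|)^2$. By the triangle and Cauchy--Schwarz inequalities,
\[
\|a-b\|^2\le\bigl((\|a\|-\|b\|)+2\|b\|\bigr)^2\le9\bigl((\|a\|-\|b\|)^2+\tfrac12\|b\|^2\bigr).
\]
As $L\ge\mu$, it follows that $\psi_{y_{k+1}}(x)-\delta\le(\frac L2-\frac{\mu}{18})\|x-x_k\|^2$. Now derive \eqref{eq:old} with $s=2/(9\gamma)$ in place of $t$. The square is then subtracted with coefficient
\[
\frac{(2-s)\mu S_k}{4}=\frac{S_k}{\gamma}\Bigl(\frac L2-\frac{\mu}{18}\Bigr)\ge\lambda_{k+1}\Bigl(\frac L2-\frac{\mu}{18}\Bigr).
\]
Hence the induction and the averaging go through with $\delta/s$ in place of $\delta/t$.

Next assume \eqref{eq:count} and $\delta\le\varepsilon/(500\gamma^2)$. If $T=0$, then $f(y_0)\le\varepsilon$ directly, so let $T\ge1$. Since $T(1+\theta)^{-T}\le1/\theta\le2\gamma$, the terms containing $\delta$ add up to at most $(9\gamma^2+1)\delta\le\varepsilon/50$. With $\tau=\theta/(1+\theta)\ge1/(2\gamma+1)$, the remaining term is at most
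\[
\varepsilon\,\frac{2\gamma-1}{\gamma^2}\bigl((1-\tau)e^{\tau}\bigr)^T\le\varepsilon\,\frac{2\gamma-1}{\gamma^2}\Bigl(1-\frac{\tau^2}{2}\Bigr)\le\frac{49}{50}\,\varepsilon .
\]
The last step uses $\tau\ge1/5$ if $\gamma\le2$, and $(2\gamma-1)/\gamma^2\le3/4$ if $\gamma\ge2$.
\end{proof}

\section{Numerical Examples}\label{sec:examples}
Three scalar examples show why the printed statement must be modified. When $\delta=0$, Lemma~\ref{lem} with $s=0$ reduces \eqref{eq:oracle} to $\ip{z-u}{x-u}\le0$ on $\V$, that is, to $u=\mathrm{proj}_{\V}(z)$. The exact iterates are therefore
\[
x_k=\mathrm{proj}_{\V}\Bigl(\frac1{S_k}\sum_{i=0}^k\lambda_i\bigl(y_i-g(y_i)/\mu\bigr)\Bigr),\qquad y_{k+1}=\mathrm{proj}_{\V}\bigl(x_k-g(x_k)/L\bigr).
\]

\textbf{The rate is exact.} Let $\V=[0,1]$, $g(x)=x+1$ and $y_0=1$, with $\mu=1$ and any $L=\gamma\ge1$. Then $f(y)=y+y^2/2$, and $x_k=y_{k+1}=0$ for all $k$. Hence
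\[
f(\tilde y_T)\ge\tilde y_T=(1+\theta)^{-T}.
\]
For $\theta=1/(2\gamma)$ we have $1/\log(1+\theta)>2\gamma\ge\gamma+1$, so \eqref{eq:claim} is insufficient for all small $\varepsilon$. For instance, take $\gamma=1$, $\varepsilon=1/8$ and $T=5>2\log12$. Then \eqref{eq:claim} holds, but $f(\tilde y_5)\ge32/243>\varepsilon$.

\textbf{Interior solutions do not restore the count.} The oracle estimates in \cite{RMG} assume that the subproblems have interior solutions. Let $\V=[-10,10]$, $g(x)=\max\{x,10x\}$ and $y_0=1$, with $\mu=1$, $L=10$ and $\theta=1/20$. By induction, $x_k=-9/S_k$ and $y_{k+1}=-8.1/S_k$. These points and $x^*=0$ are all interior. We obtain $\tilde y_T=(1-0.405\,T)/1.05^T$, and so
\[
f(\tilde y_{200})\ge\tfrac12\,\tilde y_{200}^{\,2}=3200\cdot1.05^{-400}>10^{-5}.
\]
On the other hand, $f(y_0)=50/19$, so for $\varepsilon=10^{-5}$ condition \eqref{eq:claim} holds for all $T\ge188$. In this example $\Psi_0(-9)=50=(2\gamma-1)f(y_0)$, so the base case of Proposition~\ref{prop} holds with equality.

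\textbf{Precision $\delta=\varepsilon$ is not quite enough.} The listing in \cite{RMG} runs the oracle at the target accuracy. Return to the first example with $\gamma=\theta=1$, and let $\eta>0$ solve $\eta+\frac34\eta^2=\varepsilon$. The answers $x_k=0$ remain exact. In the second subproblem, the pair $(\eta,0)$ has primal-dual error $\varepsilon$, so $y_{k+1}=\eta$ is an admissible answer. Then $\tilde y_T=\eta+(1-\eta)2^{-T}$, and
\[
f(\tilde y_T)\ge\varepsilon-\eta^2/4+(1-\eta)2^{-T}.
\]
For the least $T$ satisfying \eqref{eq:claim}, the last term has order $\varepsilon^{2\log2}$, whereas $\eta^2\le\varepsilon^2$. Thus $f(\tilde y_T)>\varepsilon$ for small $\varepsilon$. A guarantee based only on the oracle's precision must therefore require $\delta<\varepsilon$, as Proposition~\ref{prop:precision} does.

\section{Further Discussion, Limitations, and Future Directions}\label{sec:discussion}
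\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item \textbf{Relation to the earlier proofs:} In \cite{NS,Sto,RMG}, the initial model is compared with $g(x^*)$, and the distance to $x^*$ is then eliminated through the properties of $f$. This produces the factor $\gamma^2$. Our first use of Lemma~\ref{lem} compares the model with $f(y_0)$ directly. Our second use replaces the splitting in \cite{RMG}, which corresponds to $s=1$; smaller values of $s$ admit the larger weights. Finally, \eqref{eq:new} is a coarser form of the one-step estimate of \cite{NS}. It needs no auxiliary maximization and leaves no residual terms to track.

\item \textbf{Where the assumptions enter:} Given \eqref{eq:Ox} and \eqref{eq:Oy}, Proposition~\ref{prop} uses only convexity of $\V$, Lipschitz continuity and $L\ge\mu$. Strong monotonicity is used once, in the averaging step. The bounds thus hold for any points satisfying \eqref{eq:Ox} and \eqref{eq:Oy} in a convex subset of a real inner product space, whether or not a solution exists.

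\item \textbf{Limitations and future directions:} Like \cite[Theorem~3.2]{RMG}, our theorem counts outer iterations, and we claim no bound on the number of linear minimizations inside the oracle. The oracle does terminate for every $\delta>0$. Indeed, by \cite[Corollary~8]{Hough}, the FW gap tends to zero for a monotone $C^1$ operator on a compact convex set, provided that the stepsizes lie in $(0,1]$, tend to zero and are not summable. This applies to the affine operator $(\nabla_uF,-\nabla_xF)$ with stepsizes $2/(j+2)$, and its FW gap dominates the primal-dual error by convex-concavity. Since the errors enter Proposition~\ref{prop} additively, a natural next step is to vary $\delta$ with $k$ so as to reduce the total inner work.
\end{enumerate}

\end{document}
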